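# Value-at-Risk constrained portfolios in Heston's model without vega neutrality: an exact loss formula and fourth-order accuracy for small volatility of variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study power-utility maximization under a terminal Value-at-Risk (VaR) constraint in Heston's model, under the Feller and Kraft conditions and with correlation $|\rho|<1$. Escobar-Anel, Havrylenko and Zagst represent the solution by a vega-neutral derivative on the optimal unconstrained wealth. We show that their hypotheses cannot hold when the constraint binds, and we prove a representation that does not need them. It expresses the expected modified utility of a strategy as that of an explicit derivative, minus explicit losses that include an integral of the squared vega. The associated feedback strategy is admissible. If the VaR threshold can be reached by the bank account, it can be calibrated to meet any binding VaR level exactly. Finally, let the volatility of variance $\sigma$ tend to zero, with the constraint binding and strictly feasible in the limit. Then the derivative overstates the optimal value by an explicit positive multiple of $\sigma^2$, up to $o(\sigma^2)$, while the calibrated strategy is optimal up to $O(\sigma^4)$.

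## 1. Introduction

In a complete market, an investor subject to a VaR constraint holds an option on the optimal unconstrained wealth. Basak and Shapiro (2001) proved this with the martingale approach, and Kraft and Steffensen (2013) with dynamic programming. Escobar-Anel, Havrylenko and Zagst (2025), henceforth EHZ, carry the idea to the incomplete market of Heston (1993). Their main theorem considers a derivative that is vega neutral at all times and whose Greeks satisfy two further relations. It concludes that the derivative is a candidate for the optimal wealth, that its expected modified utility is the value function, and that its delta gives the strategy.

We remove these three hypotheses and determine what then becomes of the conclusion. Our results assume power utility, the parameter conditions of EHZ, and $|\rho|<1$.

- Theorem 1 is an exact representation that reduces to the formulas of EHZ if the vega vanishes. It provides an explicit admissible strategy and a bound on its loss. When the threshold can be reached without risk, the strategy can meet any binding VaR level with equality.
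- Proposition 2 shows that the correction is necessary. The hypotheses of EHZ force the constraint to be non-binding.
- Theorem 3 treats small $\sigma$, for a constraint that is binding and strictly feasible at $\sigma=0$. It finds the leading constant in the error of the uncorrected representation and shows that our strategy loses only $O(\sigma^4)$.

Apart from EHZ, the closest work is Ma, Li and Zheng (2020, Theorem 3.1). For concave utilities in Heston's model, they obtain an upper bound from a fixed fictitious completion, in the sense of Karatzas et al. (1991), and a lower bound from the corresponding feedback rule. Our strategy has the form of their rule. They assume its admissibility and assess the gap by simulation. Related numerical bounds are due to Bick, Kraft and Munk (2013) and to Haugh, Kogan and Wang (2006), from whom we take the idea of reading a dual control off an approximate value function.

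Second-order expansions in incomplete markets are known for power utility (Larsen, Mostovyi and Žitković, 2018) and for smooth utilities with bounded relative risk aversion (Mostovyi and Sîrbu, 2019). Fouque, Hu and Sircar (2022) justify first-order stochastic-volatility expansions for strictly concave $C^9$ utilities. These results do not cover a VaR constraint. Its modified utility jumps, the concave envelope has both a linear piece and a kink, and the Greeks blow up at maturity. We know of no earlier a priori error bound for this problem.

Section 2 states the problem and the representation. Section 3 applies it to small $\sigma$, and Section 4 concludes. Appendix A studies the derivative, and Appendix B proves the main results.

## 2. The constrained problem and its representation

We work in discounted units. For an interest rate $r\ne0$, replace $K$ below by $Ke^{-rT}$; utilities then change by a constant factor. On the filtration of two independent Brownian motions, the wealth $X$ and the variance $v$ satisfy

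$$
dX=\Pi\,(\lambda v\,dt+\sqrt v\,dW_1),\qquad dv=\kappa(\theta-v)\,dt+\sigma\sqrt v\,(\rho\,dW_1+\bar\rho\,dW_2). \tag{2.1}
$$

Here $\Pi$ is the amount held in the stock, $\lambda,\kappa,\theta,\sigma,x_0,v_0>0$, $|\rho|<1$ and $\bar\rho=\sqrt{1-\rho^2}$. The utility is $U(x)=x^\gamma/\gamma$ with $\gamma<1$, $\gamma\neq0$, and $U(0):=U(0+)$. As in EHZ, we assume throughout Feller's condition and the condition of Kraft (2005):

$$
\sigma^2<2\kappa\theta,\qquad \frac{\gamma}{1-\gamma}\,\lambda\sigma\,(2\kappa\rho+\lambda\sigma)<\kappa^2. \tag{2.2}
$$

A progressively measurable $\Pi$ is *admissible* if $\int_0^T\Pi^2dt<\infty$ and $X>0$ on $[0,T)$. For $K>0$ and $\varepsilon\in(0,1)$, the problem is

$$
\mathcal V^c=\sup\{\mathbb E\,U(X_T):\ \Pi\text{ admissible},\ \mathbb P(X_T<K)\le\varepsilon\}.
$$

The unconstrained problem is solved in Kraft (2005); see also EHZ, Appendix A. Under (2.2), the system

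$$
b'=\kappa b-\tfrac12\sigma^2b^2-\tfrac12\gamma(1-\gamma)\pi^2,\qquad a'=-\kappa\theta b,\qquad \pi=\frac{\lambda+\sigma\rho b}{1-\gamma},
$$

with $a(T)=b(T)=0$, has an analytic solution on $[0,T]$. The optimal proportion is $\pi(t)$, and the value function is $\mathcal V^u(t,y,v)=m\,U(y)$ with $m=e^{a(t)+b(t)v}$. Let $Y$ be the corresponding wealth, and let $\varepsilon_u=\mathbb P(Y_T<K)$ for $Y_0=x_0$. The constraint *binds* if $\varepsilon<\varepsilon_u$.

Following EHZ, let $\mathbb Q$ be the martingale measure under which

$$dW_1^{\mathbb Q}=dW_1+\lambda\sqrt v\,dt,\qquad dW_2^{\mathbb Q}=dW_2-\sigma\bar\rho\, b\sqrt v\,dt$$

define Brownian motions. For a strike $k\in(0,K]$, the Basak–Shapiro payoff, its multiplier and the modified utility are

$$
d(y)=y+(K-y)1_{\{k\le y\le K\}},\qquad \ell=U(k)+U'(k)(K-k)-U(K),\qquad \overline U(x)=U(x)-\ell1_{\{x<K\}}.
$$

The map $k\mapsto\ell$ decreases strictly from $\infty$ to $0$. The concave envelope $\widehat U$ of $\overline U$ is affine on $[k,K]$, with slope $k^{\gamma-1}$, and equals $\overline U$ outside $(k,K)$. We add an index $k$ when needed. The price and the expected modified utility of the derivative are

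$$
D(t,y,v)=\mathbb E^{\mathbb Q}_{t,y,v}[d(Y_T)],\qquad u(t,y,v)=\mathbb E_{t,y,v}[\overline U(d(Y_T))].
$$

For $t<T$, both are smooth and given by Fourier integrals, and $D(t,\cdot,v)$ is an increasing bijection of $(0,\infty)$ (Lemmas A.1 and A.2). Let $y=y(t,x,v)$ solve $D(t,y,v)=x$, and define

$$
F(t,x,v)=u(t,y,v),\qquad \widehat\Pi(t,x,v)=\pi\,yD_y+\sigma\rho\,D_v, \tag{2.3}
$$

$$
q(t,x,v)=\frac{1-\gamma}{2}\,\sigma^2\bar\rho^{\,2}\,m\,y^{\gamma-2}\,\frac{vD_v^2}{D_y}. \tag{2.4}
$$

Write $F_k=F(0,x_0,v_0)$. Let $\bar p(k)$ be the probability that $d(Y_T)<K$ when $Y_0=y(0,x_0,v_0)$. If $\bar p(\bar k)=\varepsilon$, the derivative with strike $\bar k$ has $\mathbb Q$-price $x_0$ and meets the constraint. Its expected utility is $\mathcal V^D=F_{\bar k}+\ell_{\bar k}\,\varepsilon$.

**Theorem 1 (Representation without vega neutrality).** *Let $k\in(0,K]$.*

*(i) Every admissible strategy with $\mathbb E\,U(X_T)>-\infty$ satisfies*

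$$
\mathbb E\,\overline U(X_T)=F_k-\mathbb E\!\int_0^T\!\Big[q+\tfrac12v|F_{xx}|\,(\Pi_t-\widehat\Pi)^2\Big](t,X_t,v_t)\,dt-\mathbb E\big[(\widehat U-\overline U)(X_T)\big]. \tag{2.5}
$$

*(ii) The feedback rule $\widehat\Pi$ generates a unique wealth process $\widehat X$. It is admissible, $\widehat X_T\notin(k,K)$ almost surely, and $\mathbb E\,\overline U(\widehat X_T)=F_k-R(k)$, where*

$$
R(k):=\mathbb E\int_0^Tq(t,\widehat X_t,v_t)\,dt\le C\sigma^2\bar\rho\,\big(x_0^\gamma+Kk^{\gamma-1}\big). \tag{2.6}
$$

*The constant depends only on $(\lambda,\kappa,\theta,\sigma,\rho,\gamma,T,v_0)$. It is bounded on compact sets of parameters satisfying (2.2), where the limits $\sigma=0$ and $|\rho|=1$ are allowed.*

*(iii) The function $p(k)=\mathbb P(\widehat X_T<K)$ is continuous on $(0,K]$, and $p(K)=\varepsilon_u$. Whenever $p(k)=\varepsilon$,*

$$0\le\mathcal V^c-\mathbb E\,U(\widehat X_T)\le R(k).$$

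*If $x_0\ge K$, then $p(0+)=0$, so such a $k$ exists for every $\varepsilon\in(0,\varepsilon_u)$.*

*Proof.* See Appendix B.

**Remarks to Theorem 1**

1. If $D_v\equiv0$, then $R=0$, the strategy is optimal, and the invested proportion is $\pi yD_y/D$. These are the formulas of EHZ.
2. The other two conditions of EHZ hold automatically, because $u_y=my^{\gamma-1}D_y$ by Lemma A.3.
3. The strike is fixed at time zero. Afterwards, only the scalar equation $D(t,y,v_t)=\widehat X_t$ has to be solved.
4. In undiscounted units, the condition in (iii) is $x_0\ge Ke^{-rT}$. It holds in the base case of EHZ.

**Proposition 2 (The correction cannot vanish).**

*(i) If $k<K$, then $\sup_\Pi\mathbb E\,\overline U(X_T)<F_k$. In particular, $\mathcal V^c<\mathcal V^D$ whenever $\bar p(\bar k)=\varepsilon<\varepsilon_u$.*

*(ii) Consider any positive payoff $f(Y_T,v_T)$, nondecreasing in $Y_T$ and strictly increasing on some interval, any multiplier, and any martingale measure of the class in EHZ. Let $D$ and $u$ now denote its price and its expected modified utility, assumed $C^{1,2}$ before $T$. Suppose that the payoff has price $x_0$ and shortfall probability $\varepsilon$, and that the following two conditions of EHZ hold on $[0,T)\times(0,\infty)^2$:*

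$$
D_v=0,\qquad -\frac{yu_{yy}}{u_y}=-\frac{yD_{yy}}{D_y}+1-\gamma .
$$

*Then the payoff is the optimal unconstrained terminal wealth, and $\varepsilon=\varepsilon_u$.*

*Proof.* See Appendix B.

EHZ also construct a strategy with continually updated strikes, and derive its optimality from their main theorem. By (ii), that theorem is unavailable for a binding constraint. We make no claim about the performance of that strategy.

## 3. Application of Theorem 1 to small volatility of variance

Fix all parameters except $\sigma$. Condition (2.2) holds for small $\sigma$. At $\sigma=0$, the variance is $v^0(t)=\theta+(v_0-\theta)e^{-\kappa t}$, and $D$ is a combination of Black–Scholes prices. A superscript $0$ refers to this market. Let $\varepsilon^0_{\min}$ be the infimum of $\mathbb P(X_T<K)$ over its admissible strategies. It equals zero if $x_0\ge K$.

**Theorem 3 (Sharp second-order error and fourth-order optimality).** *Assume $\varepsilon^0_{\min}<\varepsilon<\varepsilon_u^0$. There is a unique $k_0\in(0,K)$ with $\bar p^{\,0}(k_0)=\varepsilon$. For all small $\sigma>0$, there are strikes $k_\sigma$ and $\bar k_\sigma$, both tending to $k_0$, with $p(k_\sigma)=\bar p(\bar k_\sigma)=\varepsilon$. The strategy (2.3) with strike $k_\sigma$ satisfies*

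$$
\mathbb P(\widehat X_T<K)=\varepsilon,\qquad 0\le \mathcal V^c-\mathbb E\,U(\widehat X_T)\le C\sigma^4, \tag{3.1}
$$

*with $C$ independent of $\sigma$. Moreover,*

$$
\mathcal V^c=\mathcal V^D-c_0\,(1-\rho^2)\,\sigma^2+o(\sigma^2), \tag{3.2}
$$

*where*

$$
c_0=\frac{\lambda^4}{8(1-\gamma)^3}\int_0^T v^0(t)\Big(\frac{1-e^{-\kappa(T-t)}}{\kappa}\Big)^2\,\mathbb E\Big[m\,Y_t^{\gamma+2}\,\frac{D_{yy}^2}{D_y}\big(t,Y_t,v^0(t)\big)\Big]dt\in(0,\infty).
$$

*All terms in $c_0$ are evaluated at $\sigma=0$ and $k=k_0$, with $Y_0=y(0,x_0,v_0)$.*

*Proof.* See Appendix B.

**Remarks to Theorem 3**

1. The comparison in (3.1) is with all admissible strategies that satisfy the constraint. Neither the payoff nor the constraint is smoothed.
2. The proof removes the drift from the marginal utility along $\widehat X$. The resulting deflator lowers the upper bound $F_k$ by $R(k)+O(\sigma^4)$. So, up to fourth order, no strategy can avoid the vega loss.

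## 4. Conclusion

For $\sigma>0$, $|\rho|<1$ and a binding VaR constraint, the derivative on the unconstrained wealth cannot be replicated. It still yields an exact loss formula and an explicit strategy, which is feasible and optimal up to $O(\sigma^4)$ under the assumption of Theorem 3. We have not identified the exact optimizer for fixed $\sigma>0$, and we do not claim that the exponent $4$ is best possible.

## Appendix A. Results on the derivative

We use the notation

$$\tau=T-t,\quad w=\log y,\quad z=\sqrt v,\quad \underline v=\min(v,1)+\tau,\quad L=\log(Y_T/Y_t),\quad \eta=my^{\gamma-1},\quad \beta=Kk^{\gamma-1}.$$

Unless further dependence is stated, constants $C,c>0$ are as in Theorem 1(ii). The lemmas also hold for $\sigma=0$.

For bounded progressive $\alpha_1,\alpha_2$, the stochastic exponential of $\int\sqrt v\,(\alpha_1dW_1+\alpha_2dW_2)$ is a true martingale. Indeed, stop it when $v$ reaches $n$. Under the resulting measure, the drift of $v$ is at most $\kappa\theta+Cv$, so stopping occurs before $T$ with probability at most $C/n$. The same argument applies under any measure obtained in this way.

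By Itô's formula, $m(t,v_t)Y_t^{\gamma-1}$ is proportional to the density process of $\mathbb Q$. Starting from $(t,y,v)$, define $d\widetilde{\mathbb Q}=e^Ld\mathbb Q$. Then

$$
\frac{d\mathbb Q}{d\mathbb P}=\frac{Y_T^{\gamma-1}}{\eta},\qquad \frac{d\widetilde{\mathbb Q}}{d\mathbb P}=\frac{Y_T^\gamma}{my^\gamma}. \tag{A.1}
$$

Under each $\mathbb M\in\{\mathbb P,\mathbb Q,\widetilde{\mathbb Q}\}$, we have $dv=(\kappa\theta-\kappa^{\mathbb M}v)\,dt+\sigma\sqrt v\,dB^{\mathbb M}$, with $\kappa^{\mathbb M}$ deterministic and bounded. We condition on $B^{\mathbb M}$, as in Romano and Touzi (1997). Given $B^{\mathbb M}$, the variable $L$ is Gaussian with variance

$$\Sigma=\bar\rho^{\,2}\int_t^T\pi^2v\,ds .$$

**Lemma A.1.** *(a) Under each of the three measures, for $r\ge1$,*

$$
\|\Sigma^{-1}\|_r\le C\bar\rho^{-2}\Big(\frac1{\tau\underline v}+\frac r{\underline v^2}\Big). \tag{A.2}
$$

*(b) If $g$ has finite total variation, then $\mathbb E^{\mathbb Q}_{t,v}\,g(w+L)$ is $C^\infty$ for $t<T$. Each derivative of positive order is bounded by a multiple of the variation of $g$, uniformly in $w$ and locally uniformly in $(t,v)$. The functions $D$ and $u$ are $C^\infty$ for $t<T$, and $D$ and its derivatives are jointly continuous in $(t,y,v,k,\sigma)$.*

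*Proof.* (a) Let $A=\int_t^Tv\,ds$ and $E_s=\exp\int_t^s\kappa^{\mathbb M}$. Then $E_sv_s=v+\kappa\theta\int_t^sE+\sigma N_s$, where $N$ is a local martingale with $\langle N\rangle_T\le CA$. Integration in $s$ gives

$$CA\ge c\,\tau(v+\tau)-\tau\sigma\sup|N|.$$

For $\alpha\le c'\tau(v+\tau)$, the event $\{A\le\alpha\}$ therefore forces $\sigma\sup|N|\ge c(v+\tau)/2$ and $\langle N\rangle_T\le C\alpha$. By the exponential martingale inequality, its probability is at most $2\exp(-c''(v+\tau)^2/\alpha)$. Hence

$$\|A^{-1}\|_r\le \frac{C}{\tau(v+\tau)}+\frac{Cr}{(v+\tau)^2}.$$

Since $\pi(T)>0$, we have $\pi\ge c$ on some interval $[T-\tau_0,T]$. This proves (A.2) for $\tau\le\tau_0$. For larger $\tau$, condition at time $T-\tau_0$.

(b) Consider the Riccati system, with zero data at $\tau=0$,

$$
\partial_\tau\Phi_1=\tfrac12\sigma^2\Phi_1^2+(i\omega\sigma\rho\pi-\kappa^{\mathbb Q})\Phi_1-\tfrac12\pi^2(\omega^2+i\omega),\qquad\partial_\tau\Phi_0=\kappa\theta\Phi_1 .
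$$

Because $|\rho|\le1$, the real part $\alpha$ of $\Phi_1$ satisfies $\alpha'\le\frac12\sigma^2\alpha^2-\kappa^{\mathbb Q}\alpha$, so $\alpha\le0$. It follows that $\partial_\tau|\Phi_1|\le C|\Phi_1|+C|\omega|(1+|\omega|)$. The solution is thus global, with $|\Phi_0|+|\Phi_1|\le C|\omega|(1+|\omega|)$.

The process $\exp(i\omega\log Y+\Phi_0+\Phi_1v)$ is a bounded local martingale, so $\mathbb E^{\mathbb Q}e^{i\omega L}=e^{\Phi_0+\Phi_1v}$. Its modulus is at most $\mathbb E^{\mathbb Q}e^{-\omega^2\Sigma/2}$, which by (a) decays faster than any power of $|\omega|$.

We may therefore differentiate the Gil-Pelaez inversion formula for $\mathbb Q(w+L>s)$ under the integral. Each derivative in $(t,w,v)$ produces a factor $O(|\omega|(1+|\omega|)^n)$, which cancels the singularity at $\omega=0$. Integrating against $dg(s)$ proves the first two claims.

Apply them to $d(y)-y$ and, using (A.1), to $y^{1-\gamma}(\overline U(d(y))-U(y))$. This gives the smoothness of $D$ and $u$. For the first payoff, $dg=(K-k)\delta_{\log k}-e^s1_{[\log k,\log K]}ds$, and joint continuity follows by dominated convergence. ∎

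Put

$$G=D_y,\qquad H=\frac{\partial_zD}{y},\qquad h=\frac HG,\qquad c_\sigma=\frac{(1-\gamma)\sigma^2\bar\rho^{\,2}}8 .$$

Then $q=c_\sigma my^\gamma Gh^2$. We also regard $q$ as a function of $(t,w,v)$.

**Lemma A.2.** *(a) We have $G>0$ and $y\le D\le\min(Ky/k,\,y+K)$. The functions $G$ and $H$ are bounded in $w$, locally uniformly in $(t,v)\in[0,T)\times(0,\infty)$.*

*(b) For all $t<T$ and $y,v>0$,*

$$
q\le C\sigma^2\bar\rho\,\Big[\tau\,my^\gamma+\beta(1+v)\sqrt{\tau/\underline v}\,\Big]. \tag{A.3}
$$

*(c) Fix $\rho$ and $K$. Let $v$ and $k$ range over compact subsets of $(0,\infty)$ and $(0,K)$. Uniformly in $w$, $t<T$ and small $\sigma$,*

$$
|h|\le C,\qquad \frac{|G_w|+|H_w|}{G}\le \frac C\tau,\qquad Gh^2+|\partial_w(Gh^2)|\le C,\qquad Gh_w^2\le \frac C{\sqrt\tau}. \tag{A.4}
$$

*Proof.* (a) The bounds on $D$ follow from the same bounds on $d$. Under $\mathbb Q$,

$$dz=\Big(\frac{4\kappa\theta-\sigma^2}{8z}-\frac{\kappa^{\mathbb Q}z}2\Big)ds+\frac\sigma2\,dB^{\mathbb Q}.$$

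The noise is additive, so $z_s$ is differentiable in its initial value, with derivative

$$J_s=\exp\Big(-\int_t^s\Big[\frac{4\kappa\theta-\sigma^2}{8z^2}+\frac{\kappa^{\mathbb Q}}2\Big]\Big)\le C .$$

The difference quotients obey the same bound. Hence $L=\int\pi z\,dW_1^{\mathbb Q}-\frac12\int\pi^2z^2ds$ is differentiable in $L^2(\mathbb Q)$, with derivative

$$\xi=\int_t^T\pi J\,dW_1^{\widetilde{\mathbb Q}}=\int_t^T\pi J\,\big(dW_1+(\lambda-\pi)z\,ds\big).$$

Let $d_j(y)=\int d(ye^s)\chi_j(s)\,ds$, where $\chi_j\ge0$ is smooth, has support shrinking to $0$, and satisfies $\int e^s\chi_j=1$. Then $d_j$ is smooth and nondecreasing, and $d_j(y)-y$ has compact support. Since $\widetilde{\mathbb E}\xi=0$, the corresponding Greeks are

$$G_j=\widetilde{\mathbb E}[d_j'(Y_T)],\qquad H_j=\widetilde{\mathbb E}[d_j'(Y_T)\,\xi].$$

They converge to $G$ and $H$, because $D$ is smooth.

Given $B^{\widetilde{\mathbb Q}}$, the pair $(L,\xi)$ is Gaussian. Write $L=M+\sqrt\Sigma\,N$ with $N$ standard normal, and $\widetilde{\mathbb E}[\xi\mid B^{\widetilde{\mathbb Q}},N]=\xi_0+\xi_1N$. Here $\xi_0=\rho\int\pi J\,dB^{\widetilde{\mathbb Q}}$, so

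$$\|\xi_0\|_r\le C\sqrt{r\tau},\qquad|\xi_1|\le C\sqrt\tau .$$

Let $\varphi$ be the standard normal density, and set

$$\mu(ds)=1_{\{s\notin[\log k,\log K]\}}ds+(K/k-1)\,\delta_{\log k}(ds),\qquad n=\frac{s-w-M}{\sqrt\Sigma}.$$

Letting $j\to\infty$, with domination provided by (A.2), we obtain

$$
G=\widetilde{\mathbb E}\int\frac{\varphi(n)}{\sqrt\Sigma}\,\mu(ds),\qquad H=\widetilde{\mathbb E}\int(\xi_0+\xi_1n)\frac{\varphi(n)}{\sqrt\Sigma}\,\mu(ds). \tag{A.5}
$$

For $f\ge0$, we have

$$
\int f(n)\frac{\varphi(n)}{\sqrt\Sigma}\,\mu(ds)\le\int f\varphi\,dn+\frac Kk\,\frac{\sup f\varphi}{\sqrt\Sigma}. \tag{A.6}
$$

Together with (A.2), this proves (a).

(b) We have $d_j'(e^s)\le1+(K/k)\delta_j(s)$, where the probability densities $\delta_j$ have supports shrinking to $\log k$. The Cauchy–Schwarz inequality and (A.1) give

$$my^\gamma\frac{H_j^2}{G_j}\le my^\gamma\,\widetilde{\mathbb E}[d_j'(Y_T)\xi^2]\le C\tau\,my^\gamma+\frac Kk\,\mathbb E\big[Y_T^\gamma\,\delta_j(\log Y_T)\,\xi^2\big].$$

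Under $\mathbb P$, the pair $(L,\xi)$ is again conditionally Gaussian. Since $(1+n^2)\varphi(n)$ is bounded,

$$\mathbb E[\delta_j(\log Y_T)\,\xi^2\mid B^{\mathbb P}]\le C\,\Sigma^{-1/2}\,\mathbb E[\xi^2\mid B^{\mathbb P}].$$

In the limit, the last term of the previous display is at most $C\beta\|\xi\|_4^2\,\|\Sigma^{-1}\|_1^{1/2}$. Now $\|\xi\|_4^2\le C\tau(1+v)$ under $\mathbb P$, and $\|\Sigma^{-1}\|_1\le C/(\bar\rho^{\,2}\tau\underline v)$. This gives (A.3).

(c) Let $\mathbb E^*$ denote expectation under the probability measure $G^{-1}\varphi(n)\Sigma^{-1/2}\mu(ds)\,d\widetilde{\mathbb Q}$. Formula (A.5) and its derivative in $w$ give

$$h=\mathbb E^*[\xi_0+\xi_1n],\qquad \frac{G_w}G=\mathbb E^*\frac n{\sqrt\Sigma},\qquad\frac{H_w}G=\mathbb E^*\frac{(\xi_0+\xi_1n)n-\xi_1}{\sqrt\Sigma}.$$

Let $A_r$ and $S_r$ be the $L^r$-norms, under this measure, of $1+|n|+|\xi_0|/\sqrt\tau$ and $1+\sqrt{\tau/\Sigma}$. For $r\ge3$, Hölder's inequality yields

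$$
|h|\le C\sqrt\tau A_r,\qquad |G_w|/G\le A_rS_r/\sqrt\tau,\qquad|H_w|/G\le CA_r^2S_r. \tag{A.7}
$$

Since $v$ is bounded below, (A.2) gives $\|\tau/\Sigma\|_r\le C(1+r\tau)$. By (A.6), for $6\le r\le6T/\tau$,

$$
GA_r^r\le(C\sqrt r)^r\tau^{-1/2},\qquad GS_r^r\le C^r\tau^{-1/2}. \tag{A.8}
$$

First take $r=6$. Then $G$ times any monomial of degree at most six in $A_6,S_6$ is at most $C\tau^{-1/2}$. The last two bounds in (A.4) now follow from (A.7) and the identities

$$\partial_w(Gh^2)=2hH_w-h^2G_w,\qquad h_w=(H_w-hG_w)/G.$$

Next, Markov's inequality gives $\widetilde{\mathbb Q}(\Sigma\ge c\tau)\ge\frac12$. On this event, $\log Y_T$ lies outside $[\log k,\log K]$ with conditional probability at least $e^{-C/\tau}$, whatever its conditional mean. So $G\ge e^{-C/\tau}$, after enlarging $C$. Taking $r=6T/\tau$ in (A.8) gives $A_r\le C/\sqrt\tau$ and $S_r\le C$. Then (A.7) gives the first two bounds in (A.4). ∎

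The point $d(y)$ maximizes $\widehat U(x)-y^{\gamma-1}x$, and $\widehat U(d(y))=\overline U(d(y))$. Hence

$$\Gamma(x,y):=\widehat U(d(y))-\widehat U(x)+y^{\gamma-1}(x-d(y))\ge0 .$$

Let $\mathcal L^\Pi$ be $\partial_t$ plus the generator of $(X,v)$ for a fixed amount $\Pi$.

**Lemma A.3.** *(a) $F(t,x,v)$ is the maximum of $\mathbb E\,\widehat U(\Xi)$, and of $\mathbb E\,\overline U(\Xi)$, over claims $\Xi\ge0$ with $\mathbb E^{\mathbb Q}\,\Xi\le x$. Moreover, $F_x=\eta$, and*

$$
F\ge\widehat U(x),\qquad \mathcal V^u(t,x,v)-\ell\le F\le\mathcal V^u(t,x,v),\qquad|F-mU(y)|\le\beta,\qquad \ell\le\beta .
$$

*(b) For every $\Pi\in\mathbb R$,*

$$
\mathcal L^\Pi F=-\tfrac12v|F_{xx}|(\Pi-\widehat\Pi)^2-q. \tag{A.9}
$$

*(c) Let $X$ be an admissible wealth process and $Y'=y(t,X_t,v_t)\,Y_T/Y_t$. Then*

$$
0\le\mathbb E_t\,\Gamma(X_T,Y')\le F(t,X_t,v_t)-\mathbb E_t\,\widehat U(X_T), \tag{A.10}
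$$

*and $F(t,X_t,v_t)\to\widehat U(X_T)$ as $t\uparrow T$.*

*(d) Given $\alpha,y_+,k_1>0$, there is $c'>0$ such that $\Gamma(x,y)\ge c'\delta$ whenever*

$$k\in[k_1,K],\quad \delta\in(0,1],\quad y\le y_+,\quad|\log(y/k)|\ge\delta,\quad|x-d(y)|\ge\alpha .$$

*Proof.* (a) By $\Gamma(\Xi,Y_T)\ge0$ and (A.1),

$$\mathbb E\,\widehat U(\Xi)\le F(t,x,v)+\eta\,(\mathbb E^{\mathbb Q}\,\Xi-x),$$

with equality for $\Xi=d(Y_T)$. This proves the maximum property. It also shows that $\eta$ is a supergradient of the smooth function $F$ at $x$.

The choices $\Xi=x$ and $\Xi=xe^L$ give the lower bounds, and $\widehat U\le U$ gives the upper bound. Finally, $\overline U\circ d-U$ takes values in $[-\ell,\,U(K)-U(k)]\subset[-\beta,\beta]$.

(b) Differentiating $F_x(t,D,v)=my^{\gamma-1}$ in $y$ and in $v$ gives

$$
F_{xx}=-\frac{(1-\gamma)\eta}{yD_y},\qquad F_{xv}=b\eta-F_{xx}D_v. \tag{A.11}
$$

Thus $\lambda F_x+\sigma\rho F_{xv}=-F_{xx}\widehat\Pi$, and $\mathcal L^\Pi F=\mathcal L^{\widehat\Pi}F+\frac12vF_{xx}(\Pi-\widehat\Pi)^2$.

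The price $D(t,Y_t,v_t)$ has differential $\widehat\Pi\sqrt v\,dW_1^{\mathbb Q}+\sigma\bar\rho\sqrt v\,D_v\,dW_2^{\mathbb Q}$. Also, $F(t,D,v_t)=u(t,Y_t,v_t)$ is a $\mathbb P$-martingale. Its drift is

$$0=\mathcal L^{\widehat\Pi}F+\sigma^2\bar\rho^{\,2}v\Big[D_v(F_{xv}-bF_x)+\tfrac12D_v^2F_{xx}\Big]=\mathcal L^{\widehat\Pi}F+q .$$

(c) Inequality (A.10) follows from (A.1), because $X$ is a $\mathbb Q$-supermartingale. For the limit, fix $y\ne k$. By (a),

$$\widehat U(X_t)\le F(t,X_t,v_t)\le u(t,y,v_t)+my^{\gamma-1}\big(X_t-D(t,y,v_t)\big).$$

As $t\uparrow T$, $L\to0$ in probability, locally uniformly in $v$. The functions $d(y)-y$ and $\overline U\circ d-U$ are bounded, and continuous at $y$. So the right side tends to $\widehat U(d(y))+y^{\gamma-1}(X_T-d(y))$. The infimum of this expression over $y\ne k$ is $\widehat U(X_T)$.

(d) Let $j(s)=k$ on $(k,K)$ and $j(s)=s$ elsewhere. Then

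$$\Gamma(x,y)=\int_{d(y)}^x\big(y^{\gamma-1}-j(s)^{\gamma-1}\big)\,ds,$$

and the integrand does not change sign. Suppose that $|s-d(y)|\ge\alpha/2$. Checking the cases $y\in[k,K]$ and $y\notin[k,K]$ gives

$$|j(s)-y|\ge\min(\alpha/2,\,|k-y|)\ge\tfrac12\min(\alpha,\,k_1\delta).$$

Such points $s$ fill an interval of length at least $\alpha/2$ in the range of integration. It remains to use $|y^{\gamma-1}-j^{\gamma-1}|\ge(1-\gamma)(y_++1)^{\gamma-2}\min(|j-y|,1)$. ∎

## Appendix B. Proofs of the main results

### Proof of Theorem 1

**Step 1. The identity.** We first show that $F(t,X_t,v_t)$ is of class (D). By Lemma A.3(a), it suffices to consider $mX^\gamma$.

If $\gamma<0$, then (A.10) with $k=K$ gives $0\le mX_t^\gamma\le\mathbb E_tX_T^\gamma$, and $X_T^\gamma$ is integrable by assumption.

If $\gamma>0$, choose $\gamma'\in(\gamma,1)$ that still satisfies (2.2), and let $m'$ be the corresponding function. By (A.9) with $k=K$, the process $m'X^{\gamma'}$ is a positive supermartingale for every admissible strategy. Jensen's inequality gives

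$$m^{\gamma'/\gamma}=(\mathbb Ee^{\gamma L})^{\gamma'/\gamma}\le\mathbb Ee^{\gamma'L}\le m'.$$

So $mX^\gamma$ is bounded in $L^{\gamma'/\gamma}$ over all stopping times.

Now apply Itô's formula and (A.9) along a localizing sequence that increases to $T$. Lemma A.3(c), uniform integrability and monotone convergence give (2.5). They also give its conditional version at any stopping time less than $T$.

**Step 2. The feedback strategy.** The function $\widehat\Pi$ is smooth. Since $x\ge y$, we have $|\widehat\Pi|/x\le|\pi|G+\sigma|H|/(2z)$. By Lemma A.2(a), the wealth equation has a unique positive solution on $[0,T)$. As a positive $\mathbb Q$-local martingale, it converges at $T$ and has finite quadratic variation. The paths of $v$ are bounded away from zero, so the strategy is admissible.

Write $y_t=y(t,\widehat X_t,v_t)$ and $q_t=q(t,\widehat X_t,v_t)$, and set

$$\Psi_t=\gamma F(t,\widehat X_t,v_t)+\beta(1+|\gamma|+v_t).$$

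By Lemma A.3(a),

$$my_t^\gamma+\beta(1+v_t)\le\Psi_t\le C\big(my_t^\gamma+\beta(1+v_t)\big),\qquad\Psi_0\le C(x_0^\gamma+\beta).$$

By (A.3), $q_t\le C\sigma^2\bar\rho\,\Psi_t$. The drift of $\Psi$ is $-\gamma q_t+\beta\kappa(\theta-v_t)\le C\Psi_t$, so $e^{-Ct}\Psi_t$ is a positive supermartingale. For every stopping time $\zeta<T$, it follows that

$$
\mathbb E_\zeta\int_\zeta^Tq_s\,ds\le C\sigma^2\bar\rho\,(T-\zeta)\,\Psi_\zeta,\qquad\mathbb E\,\Psi_\zeta\le C(x_0^\gamma+\beta). \tag{B.1}
$$

This proves (2.6). Fatou's lemma gives $\mathbb E\,U(\widehat X_T)\ge\mathbb E\,\widehat U(\widehat X_T)>-\infty$, so Step 1 applies to $\widehat X$.

**Step 3. The terminal wealth and the continuity of $p$.** Let $k\in[k_1,K]$ and $Y'=y_tY_T/Y_t$. In this step, constants may depend on $x_0$, $k_1$ and $K$. By (A.10), Step 1 and (B.1), we have $\mathbb E\,\Gamma(\widehat X_T,Y')\le C\tau$. For $\tau\le 1$, Lemma A.3(d) with $\delta=\tau^{3/4}$ and conditional Gaussianity give

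$$\mathbb P\big(|\widehat X_T-d(Y')|\ge\alpha\big)\le\mathbb P(Y'>y_+)+\mathbb E\min\big(1,\tau^{3/4}\Sigma^{-1/2}\big)+C\tau^{1/4}/c'.$$

The first term is uniformly small for large $y_+$, because $\mathbb E^{\mathbb Q}Y'\le x_0$. The second tends to zero, because $\Sigma/\tau\to\bar\rho^{\,2}\pi(T)^2v_T>0$. So $d(Y')\to\widehat X_T$ in probability as $t\uparrow T$, uniformly in $k\in[k_1,K]$. Since $d$ avoids $(k,K)$, so does $\widehat X_T$. This completes (ii).

For fixed $t<T$, $\widehat X_t$ is continuous in $k$ in probability, by Lemma A.1(b) and the stability of non-exploding equations with locally Lipschitz coefficients. The same holds for $d(Y')$, because $Y'$ has no atoms. By uniform convergence, it holds for $\widehat X_T$.

At $k<K$, the continuity of $p$ follows because $\widehat X_T$ avoids $(k,K)$. At $k=K$, it follows because $\widehat X_T=Y_T$ has no atoms.

If $p(k)=\varepsilon$, every strategy that satisfies the constraint has

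$$\mathbb E\,U(X_T)\le\mathbb E\,\overline U(X_T)+\ell\varepsilon\le F_k+\ell\varepsilon=\mathbb E\,U(\widehat X_T)+R(k).$$

**Step 4. The limit $k\downarrow0$ for $x_0\ge K$.** We first show that

$$
\mathbb E(K-\widehat X_t)^+\to0\quad\text{for each }t<T. \tag{B.2}
$$

Let $\zeta$ be the minimum of $t$ and the exit time of $v$ from a large compact interval in $(0,\infty)$. In the proof of (B.2), constants may depend on $t$, this interval, $\rho$ and $K$, but not on $k$. Write $D-K=f_1-f_2$, where

$$f_1=\mathbb E^{\mathbb Q}(Y_T-K)^+,\qquad f_2=\mathbb E^{\mathbb Q}\big[(K-Y_T)1_{\{Y_T<k\}}\big].$$

By Lemma A.1(b) and put–call parity, the first two $(w,v)$-derivatives of $f_1$ and $f_2$ are bounded for times up to $t$, for $y\le2K$, and for $v$ near the interval. As $f_i\ge0$, Taylor's formula gives Glaeser's inequality $|\nabla f_i|^2\le Cf_i$ for $y\le K$.

Suppose that $x\le K$. Then $y\le K$ and $f_2=K-x+f_1\ge f_1$. Also $f_1\le y$ and $f_2\le K\,\mathbb Q(e^L<k/y)$. Distinguishing $y\le\sqrt k$ from $y>\sqrt k$, we get

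$$f_1\le e_k:=\sqrt k+K\sup\mathbb Q(e^L<\sqrt k)\longrightarrow0,$$

where the supremum is over the times and variances considered. Hence $\widehat\Pi^2\le C(K-x+e_k)$ for $x\le K$.

We use a test function of Yamada–Watanabe type. Let $\psi=0$ on $[K,\infty)$, and

$$\psi(x)=(K-x+e_k)\log\Big(1+\frac{K-x}{e_k}\Big)-(K-x),\qquad x<K .$$

Then $\psi$ is $C^1$, nonnegative and nonincreasing, with $\psi''=1/(K-x+e_k)$ below $K$. Itô's formula gives $\mathbb E^{\mathbb Q}\psi(\widehat X_\zeta)\le C$. For each $\alpha>0$, $\psi(K-\alpha)\to\infty$ as $k\downarrow0$. So $(K-\widehat X_\zeta)^+\to0$ in probability. Enlarging the interval proves (B.2).

Let $A=\{\widehat X_t\ge K/2\}$ and $k<K/2$. On $A$, Lemma A.3(a) gives

$$F(t,\widehat X_t,v_t)\ge U(K)-k^{\gamma-1}(K-\widehat X_t)^+.$$

Using the conditional identity and (B.1), we find

$$
\begin{aligned}
\ell\,\mathbb P(A,\ \widehat X_T<K)&=\mathbb E\Big[1_A\Big(U(\widehat X_T)-F(t,\widehat X_t,v_t)+\int_t^Tq_s\,ds\Big)\Big]\\
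&\le\mathcal V^u(0,x_0,v_0)^++|U(K)|+k^{\gamma-1}\,\mathbb E(K-\widehat X_t)^++C\tau(x_0^\gamma+\beta),
\end{aligned}
$$

where $C$ is independent of $t$. As $k\downarrow0$, we have $\beta\to\infty$, $\ell/\beta\to1$ and $\mathbb P(A)\to1$. Thus $\limsup p(k)\le C\tau$. Letting $t\uparrow T$ finishes the proof. ∎

### Proof of Proposition 2

In both parts we use the following observation. If $D_v\equiv0$, the pricing equation becomes $D_t+\frac12v\pi^2y^2D_{yy}=0$ for all $v>0$, with $D$ independent of $v$. The analytic function $\pi$ has finitely many zeros. Hence $D_t=D_{yy}=0$, and the payoff is almost surely affine in $Y_T$.

(i) Suppose that $\mathbb E\,\overline U(X_T^n)\to F_k$. By (A.10) and Lemma A.3(d), $X^n_T\to d(Y_T)$ in probability, where $Y_0=y(0,x_0,v_0)$.

Let $\mathbb Q'$ have as its $\mathbb Q$-density the stochastic exponential of $\int\operatorname{sgn}(D_v)\sqrt v\,dW_2^{\mathbb Q}$. Each $X^n$ is a $\mathbb Q'$-supermartingale, so $\mathbb E^{\mathbb Q'}d(Y_T)\le x_0$ by Fatou's lemma. On the other hand, $Y$ is a $\mathbb Q'$-martingale and $D-Y$ is bounded, so

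$$\mathbb E^{\mathbb Q'}d(Y_T)=x_0+\sigma\bar\rho\,\mathbb E^{\mathbb Q'}\int_0^Tv_t\,|D_v(t,Y_t,v_t)|\,dt .$$

For $t>0$, the pair $(Y_t,v_t)$ has full support, since $v_t$ does and $\log Y_t$ is conditionally a nondegenerate Gaussian. Therefore $D_v\equiv0$ and $d$ is affine, which is false for $k<K$.

(ii) By the observation, the payoff is $\alpha Y_T+\alpha'$ with $\alpha>0$ and $\alpha'\ge0$. The second condition now says that $u(t,\cdot,v)$ lies in the span of $1$ and $y^\gamma$.

Let $t\uparrow T$. Since $e^{\gamma L}\to1$ in probability and its mean $m$ tends to $1$, we may pass to the limit in $u$. For large $y$, the indicator term vanishes in the limit, so $U(\alpha y+\alpha')$ lies in the same span there. Differentiation gives $\alpha'=0$. The budget equation gives $\alpha Y_0=x_0$, so the payoff is the unconstrained optimum. ∎

### Proof of Theorem 3

Let $k$ range over a compact subset of $(0,K)$. Constants may now depend on all data except $k$ and small $\sigma$. Steps 1–3 prove

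$$
\sup_\Pi\mathbb E\,\overline U(X_T)\le F_k-R(k)+C\sigma^4. \tag{B.3}
$$

Put $\delta=\sigma^{4/3}$ and $I=(\frac12\min(v_0,\theta),\,2\max(v_0,\theta))$. Let $\zeta$ be the minimum of $T-\delta$ and the exit time of $v$ from $I$. Since $v_t-v^0(t)=\sigma\int_0^te^{-\kappa(t-s)}\sqrt{v_s}\,dB_s^{\mathbb P}$, the Burkholder–Davis–Gundy inequality gives

$$
\mathbb P(v\text{ leaves }I\text{ by time }T)\le C\sigma^4. \tag{B.4}
$$

**Step 1. A deflator close to the marginal utility.** Let $\eta_t=F_x(t,\widehat X_t,v_t)$ and $w_t=\log y_t$. Differentiate (A.9) in $x$ at fixed $\Pi$, and then set $\Pi=\widehat\Pi$. This shows that $\eta_t$ has drift $-q_x$. With (A.11), we obtain

$$\frac{d\eta_t}{\eta_t}=-\lambda\sqrt v\,dW_1+(\sigma\bar\rho\,b\sqrt v-\nu_t)\,dW_2-\alpha_t\,dt,$$

where, with all functions evaluated at $(t,w_t,v_t)$,

$$\nu_t=-\tfrac12(1-\gamma)\sigma\bar\rho\,h,\qquad\alpha_t=\frac{q_x}\eta=c_\sigma\Big(\gamma h^2+2h\frac{H_w}G-h^2\frac{G_w}G\Big).$$

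By (A.4), $|\nu_t|\le C$ and $|\alpha_t|\le C\sigma^2/\tau$ on $[0,\zeta]$.

On $[0,\zeta]$, define $\eta'_t=\eta_t\exp\int_0^t\alpha_s\,ds$. Both $\eta'$ and $\eta'X$ are local martingales, for every admissible wealth $X$. Define $w'_t$ by $\eta'_t=me^{(\gamma-1)w'_t}$. Then

$$
|w_t-w_t'|\le C\sigma^2\log(T/\tau)\le C\tau\qquad\text{on }[0,\zeta], \tag{B.5}
$$

where the second inequality uses $\tau\ge\sigma^{4/3}$.

The process $\eta'$ has bounded relative volatility, and $m$ is bounded above and below on $[0,\zeta]$. So $\sup_{t\le\zeta}e^{rw_t'}$ and $\sup_{t\le\zeta}e^{rw_t}$ have uniformly bounded expectations, for each real $r$.

**Step 2. The loss after $\zeta$.** By (A.3), (B.1) and (B.4), we have $\mathbb Eq_t\le C\sigma^2(\sqrt\tau+\sigma^4)$. By Step 1, $\|\Psi_\zeta\|_2\le C$. Hence

$$
\mathbb E\int_\zeta^Tq_t\,dt\le\mathbb E\int_{T-\delta}^Tq_t\,dt+C\sigma^2\,\mathbb E\big[1_{\{\zeta<T-\delta\}}\Psi_\zeta\big]\le C\sigma^2\delta^{3/2}+C\sigma^4\le C\sigma^4. \tag{B.6}
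$$

**Step 3. The dual bound.** Let $\widetilde F(t,\eta,v)=\sup_x(F-\eta x)$. It equals $u-\eta D$ at $y=(m/\eta)^{1/(1-\gamma)}$, and

$$\widetilde F_\eta=-D,\qquad\widetilde F_{\eta\eta}=\frac{yG}{(1-\gamma)\eta},\qquad\widetilde F_{\eta v}=-D_v-\frac{b\,yG}{1-\gamma}.$$

Along the deflator $mY^{\gamma-1}$, which corresponds to $\nu=0$, the process $\widetilde F=u-\eta D$ is a martingale. For general $\nu$, its drift is therefore

$$\tfrac12\eta^2\big(\nu^2-2\sigma\bar\rho\,b\sqrt v\,\nu\big)\widetilde F_{\eta\eta}-\sigma\bar\rho\sqrt v\,\nu\,\eta\,\widetilde F_{\eta v}=\frac{\eta yG}{2(1-\gamma)}\,\nu^2+\sigma\bar\rho\sqrt v\,\eta D_v\,\nu .$$

Insert $\nu_t$, and suppress the arguments $(t,v_t)$. The drift of $\widetilde F(t,\eta_t',v_t)$ is then $\Delta_t-q(w_t')$, where

$$\Delta_t=c_\sigma me^{\gamma w_t'}\,G(w_t')\,\big(h(w_t)-h(w_t')\big)^2 .$$

By (B.5) and $|G_w|/G\le C/\tau$, we have $G(w_t')\le CG(s)$ for every $s$ between $w_t$ and $w_t'$. The mean value theorem and (A.4) give

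$$\Delta_t\le C\sigma^2e^{\gamma w_t'}\tau^{-1/2}|w_t-w_t'|^2,\qquad|q(w_t)-q(w_t')|\le C\sigma^2e^{\gamma w_t'}|w_t-w_t'| .$$

By (B.5), both right sides are at most $C\sigma^4e^{\gamma w_t'}\log(T/\tau)$, and the logarithm is integrable in time.

On $[0,\zeta]$, we have $|\widetilde F|\le C(1+e^{\gamma w'}+e^{(\gamma-1)w'})$. The moment bounds of Step 1 therefore allow us to take expectations in Itô's formula. For every admissible strategy,

$$
\begin{aligned}
\mathbb E\,\overline U(X_T)&\le\mathbb E\,F(\zeta,X_\zeta,v_\zeta)\le\mathbb E\,\widetilde F(\zeta,\eta'_\zeta,v_\zeta)+\eta_0x_0\\
&=F_k+\mathbb E\int_0^\zeta\big(\Delta_t-q(w_t')\big)\,dt\le F_k-\mathbb E\int_0^\zeta q_t\,dt+C\sigma^4 .
\end{aligned}
$$

Together with (B.6), this proves (B.3).

**Step 4. Calibration.** Let $y_0=y(0,x_0,v_0)$ and $s(k)=k/y_0$, so that $\bar p(k)=\mathbb P(e^L<s(k))$. The payoff equals $y_0e^L$ on $\{e^L<s(k)\}$ and $\max(K,y_0e^L)$ elsewhere.

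If $k'>k$ and $s(k')\le s(k)$, then $y_0$ is larger for $k'$. The payoff for $k'$ would then dominate the payoff for $k$ and cost strictly more, although both cost $x_0$. So $s$ and $\bar p$ are strictly increasing. Moreover, $\bar p$ is jointly continuous in $(k,\sigma)$, because $y_0$ is, and the law of $L$ is atomless and weakly continuous in $\sigma$.

If $s(0+)=0$, then $\bar p(0+)=0$. Otherwise $y_0\to0$ and $x_0=K\,\mathbb Q(e^L\ge s(0+))$. In that case the Neyman–Pearson lemma shows that no strategy has shortfall probability below $\bar p(0+)$, since $d\mathbb Q/d\mathbb P$ decreases in $L$. In both cases $\bar p^{\,0}(0+)\le\varepsilon^0_{\min}$. This yields $k_0$, and then $\bar k_\sigma\to k_0$.

For any two strikes, Lemma A.3(a) gives

$$
F_k\ge F_{k'}-(\ell_k-\ell_{k'})\,\bar p(k'). \tag{B.7}
$$

For the strategy with strike $k$, we also have

$$\mathbb E\,U(\widehat X_T)-\ell_k\,p(k)=F_k-R(k),\qquad\mathbb E\,U(\widehat X_T)-\ell_{k'}\,p(k)\le F_{k'} .$$

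Combining the three relations gives

$$(\ell_k-\ell_{k'})\big(p(k)-\bar p(k')\big)\le R(k)\le C\sigma^2 .$$

Taking $k'$ on either side of $k$ shows that $p(k)\to\bar p^{\,0}(k)$ as $\sigma\to0$, for each $k\in(0,K)$. Since $p$ is continuous, there are $k_\sigma\to k_0$ with $p(k_\sigma)=\varepsilon$. By (B.3),

$$\mathcal V^c\le F_{k_\sigma}+\ell_{k_\sigma}\varepsilon-R(k_\sigma)+C\sigma^4=\mathbb E\,U(\widehat X_T)+C\sigma^4 .$$

This proves (3.1). Using (B.7) with $k'=\bar k_\sigma$ for a lower bound, and (B.3) at $\bar k_\sigma$ for an upper bound, we also get

$$
\mathcal V^D-R(k_\sigma)\le\mathcal V^c\le\mathcal V^D-R(\bar k_\sigma)+C\sigma^4. \tag{B.8}
$$

**Step 5. The constant.** Let $(\sigma,k)\to(0,k_0)$. At $\sigma=0$, the feedback equation is solved by $D(t,Y_t,v^0(t))$. By Lemma A.1(b) and the stability of the equation, $(y_t,v_t)\to(Y_t,v^0(t))$ in probability for each $t<T$, with $Y$ taken at $\sigma=0$.

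By (A.4) and Step 1, the variables $\sigma^{-2}q_t1_{\{t<\zeta\}}$ are bounded in $L^2$, uniformly in $t$. With (B.4) and (B.6), this gives the finite limit

$$\frac{R(k)}{\sigma^2}\longrightarrow\frac{(1-\gamma)\bar\rho^{\,2}}2\int_0^Tv^0(t)\,\mathbb E\Big[mY_t^{\gamma-2}\frac{D_v^2}{D_y}\Big]dt .$$

At $\sigma=0$, we have $\pi=\lambda/(1-\gamma)$, and $D$ depends on $v$ only through the remaining integrated variance. The Black–Scholes relation between vega and gamma reads

$$D_v=\tfrac12\pi^2\,\frac{1-e^{-\kappa\tau}}\kappa\,y^2D_{yy}.$$

The limit therefore equals $\bar\rho^{\,2}c_0$. It is positive because $D$ is not affine in $y$ when $k_0<K$. Now (B.8) gives (3.2). ∎
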